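# Optimal P-values for Separability of Gaussian Functional Time Series on a Fixed Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small a valid P-value can be when testing that the autocovariances of a panel of functional time series are separable at lags $0,\dots,H$. The panel is centered, stationary and Gaussian, its curves are recorded on a fixed grid, and validity is required with no numerical bound on the temporal dependence. Let $N>H$ be the sample size. Suppose the data are a nondegenerate finite moving average whose covariance is not a sum of two Kronecker products of symmetric matrices. We prove that the best attainable value of $\log(1/p)$ has exact order $\sqrt{H+1}\,\log N$. This order is $\log N$ for a fixed number of lags, and only $\sqrt N\log N$ if every lag in the sample is tested, whereas asymptotic calibration suggests order $N$. The obstruction is a family of $O(\sqrt{H+1})$ sinusoids which make $H+1$ autocovariances separable at once. A rank inequality shows that this order cannot be reduced, and leads to a P-value which attains the rate without knowledge of the alternative.

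## 1 Introduction

Suppose that in each period $n$ we observe $S$ curves $X_{n1}(\cdot),\dots,X_{nS}(\cdot)$, and that these panels form a stationary sequence. The autocovariance at lag $h$ is called *separable* if
$$
\operatorname{Cov}(X_{ns}(t),X_{n+h,s'}(t'))=c_1^{(h)}(s,s')\,c_2^{(h)}(t,t').\tag{1.1}
$$
Tests for independent functional observations were given by Aston et al. (2017), Constantinou et al. (2017) and Bagchi and Dette (2020). Constantinou et al. (2018), hereafter CKR, allowed temporal dependence and an arbitrary fixed lag. Later work on dependent data, including Dette et al. (2022, 2023) and Bai et al. (2026), also relies on asymptotic calibration. For independent Gaussian matrices, Sung and Hoff (2025) and Masak et al. (2026) control the level in finite samples.

CKR assume that the panel is $L^4$–$m$–approximable. Their statistic has a weighted chi-square limit under each null process (their Theorem 3.3) and grows linearly in $N$ under a fixed alternative (their Theorem 3.4). As long as the estimated weights stay bounded, the reported P-value is therefore exponentially small in $N$. This is the usual scale of evidence in the theory of Bahadur (1967); Degenne and Serré (2026) treat general composite hypotheses for independent data.

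We ask how much of this evidence any procedure can retain if it must be valid for every Gaussian null process satisfying the assumption of CKR. To give the procedure as much help as possible, we let the null hypothesis impose (1.1) at all lags $0,\dots,H$, where $H<N$. For curves on a fixed grid, and for nondegenerate Gaussian moving average alternatives whose covariance avoids an explicit set of measure zero, the answer is
$$
\log(1/p)\asymp\sqrt{H+1}\,\log N.\tag{1.2}
$$
The alternatives in the main simulation study of CKR are of this type. We know of no earlier result on the optimal decay of valid P-values for separability under temporal dependence.

Both factors in (1.2) have a simple origin. A Gaussian sinusoid is invisible in a sample with probability polynomial in $1/N$, so each sinusoid hidden in a null process costs order $\log N$. Separability is a system of quadratic equations, and $r$ frequencies have about $r^2$ pairwise sums. This suggests that $\sqrt H$ sinusoids can control $H$ lags and that far fewer cannot. We prove both statements, the second in a form that applies to every stationary Gaussian null process.

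Nearly periodic processes are a known obstacle to autocorrelation robust tests in regression; see Preinerstorfer and Pötscher (2016) and Pötscher and Preinerstorfer (2019). Our construction also uses the fact that nearly coprime periods rarely coincide, which is familiar from coprime sampling (Vaidyanathan and Pal, 2011). The rank inequality combines the rearrangement of Van Loan and Pitsianis (1993) with the trace and polynomial method described by Alon (2009).

Section 2 sets up the problem, and Section 3 states the results. Section 4 gives the two constructions in algorithmic form. Section 5 applies the results to the simulation design of CKR and discusses their scope. The theorems are proven in the Supporting Information.

## 2 Assumptions and formulation of the problem

Each curve is recorded at the same $J$ points, or is represented by $J$ fixed linear functionals. Thus $X_n\in\mathbb R^S\otimes\mathbb R^J=\mathbb R^d$, with $S,J\ge2$ fixed. Any further processing, such as estimation of principal components, is allowed. We observe $X_1,\dots,X_N$ with $N\ge2$.

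Put $C^{(h)}=\mathrm E\,X_nX_{n+h}^T$. As in (1.1), a $d\times d$ matrix is separable if it equals $A\otimes B$ for real matrices $A$ and $B$ of orders $S$ and $J$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a sequence $U=(U_h)$, we write $T_N(U)=[U_{j-i}]_{i,j\le N}$.

**Definition 2.1.** For $0\le H\le\infty$, let $\mathcal N_H$ be the set of laws of centered stationary Gaussian sequences whose autocovariances are separable at all lags $|h|\le H$. A statistic $p$ with values in $[0,1]$ is *valid for $H$* if
$$
Q(p\le\alpha)\le\alpha\qquad\text{for all }\alpha\in[0,1],\ Q\in\mathcal N_H.\tag{2.1}
$$

The impossibility bounds in Theorems 3.1, 3.3 and 3.4 use (2.1) only for moving averages of finite order. The theorems therefore remain true if $\mathcal N_H$ is restricted to its $L^4$–$m$–approximable members.

We denote the true law by $P$. The first assumption is the Gaussian case of that of CKR, which is taken from Hörmann and Kokoszka (2010).

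**Assumption 2.1.** The sequence is centered and Gaussian, and $X_n=g(u_n,u_{n-1},\dots)$ with iid $u_n$. If $X_{0,M}$ is obtained from $X_0$ by replacing $u_{-M-1},u_{-M-2},\dots$ with independent copies, then the numbers $\nu_M=(\mathrm E|X_0-X_{0,M}|^4)^{1/4}$ are summable.

The spectral density $f(\omega)=\sum_hC^{(h)}e^{\mathrm ih\omega}$ then exists; see (A.1). We use two stronger conditions.

**Assumption 2.2.** The sequence is a centered Gaussian moving average of finite order, and $\det f$ is not identically zero.

**Assumption 2.3.** Assumption 2.1 holds, and $f(\omega)\succeq c_0I$ for some $c_0>0$ and all $\omega$.

The exceptional covariances are those in
$$
\mathcal D=\{A\otimes B+A'\otimes B':\ A,A',B,B'\text{ symmetric}\}.
$$
These are the tensors of rank at most two in a product of two spaces of dimension at least three. Hence $\mathcal D$ is closed and has Lebesgue measure zero among symmetric matrices.

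Throughout, $c$ and $K$ are positive constants which may depend on $P$, and so on $S$ and $J$. They do not depend on $N$, $H$, $\alpha$ or the P-value.

## 3 The bounds and their sharpness

We begin with the limit which applies to all procedures.

**Theorem 3.1.** *Suppose Assumption 2.2 holds. If $0\le H<N$ and $p$ is valid for $H$, then*
$$
P(p\le\alpha)\le\alpha\exp\{K\sqrt{H+1}\,\log N\},\qquad0\le\alpha\le1.
$$
*If $p$ is valid for $H=\infty$, the same bound holds for large $N$ with exponent $K\sqrt N\log^2N$.*

A P-value which is valid when only lag $h$ is assumed separable is valid for $H=h$. The theorem thus covers each single-lag hypothesis of CKR.

The P-value $p^*_{N,H}$ in the next theorem is defined in Procedure 4.2. It does not depend on $P$.

**Theorem 3.2.** *The statistic $p^*_{N,H}$ is valid for $H$. If Assumption 2.1 holds and $C^{(0)}\notin\mathcal D$, then, with $P$-probability tending to one,*
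$$
p^*_{N,H}\le\exp\{-c\sqrt{\min(H+1,N)}\,\log N\}\qquad\text{for all }0\le H\le\infty.
$$

A test of level $\alpha$ defines a valid P-value, equal to $\alpha$ on its rejection region and to 1 elsewhere. The two theorems therefore give the precise form of (1.2).

**Corollary 3.1.** *Suppose Assumption 2.2 holds and $C^{(0)}\notin\mathcal D$. Let $0\le H_N<N$, and consider tests of $\mathcal N_{H_N}$ at level $\alpha_N$.*

*(i) If $\log(1/\alpha_N)\le c\sqrt{H_N+1}\,\log N$, some such tests have power tending to one.*

*(ii) If $\log(1/\alpha_N)\ge K\sqrt{H_N+1}\,\log N$, all such tests have power tending to zero.*

Exponential decay remains impossible when the alternative has infinitely many nonzero autocovariances.

**Theorem 3.3.** *Suppose Assumption 2.3 holds, $0\le H<N$, and $p$ is valid for $H$. Then*
$$
\mathrm E_P\log(1/p)\le K\min\{(H+1)\log N,\ N^{3/5}(\log N)^{4/5}\}.
$$
*If $\|C^{(h)}\|$ decays geometrically, then also $\mathrm E_P\log(1/p)\le K\sqrt{H+1}\,(\log N)^{3/2}$.*

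For $H=0$, the main case in CKR, the polynomial exponent can be identified for almost every covariance. For symmetric $C$, define
$$
\kappa(C)=\min\{\operatorname{rank}V:\ V\succeq0,\ C+V\text{ is separable}\}.
$$
The choice $V=\lambda_{\max}(C)I-C$ shows that $\kappa(C)<d$. Let $\underline\kappa(C)$ be the largest $k$ such that $\kappa\ge k$ on a neighborhood of $C$. The separable matrices form a closed set, so $\underline\kappa(C)\ge1$ whenever $C$ is not separable.

**Theorem 3.4.** *Suppose Assumption 2.3 holds and $C^{(0)}$ is not separable. Evaluate $\kappa$ and $\underline\kappa$ at $C^{(0)}$.*

*(i) Every $p$ valid for $H=0$ satisfies $P(p\le\alpha)\le K\alpha N^{\kappa/2}$. With probability tending to one, $p^*_{N,H}\le KN^{-\underline\kappa/2}(\log N)^{2\underline\kappa}$ for all $H$. Moreover, $\kappa=\underline\kappa$ for Lebesgue almost every $C^{(0)}$.*

*(ii) If the $X_n$ are independent and $C^{(0)}\in\mathcal D$, then every $p$ valid for some $H\le\infty$ satisfies $P(p\le\alpha)\le K\alpha N^{d/2}$.*

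For $H<N$, this classifies the independent Gaussian alternatives with nonsingular covariance. The optimal order of $\log(1/p)$ is $\log N$ on $\mathcal D$ and $\sqrt{H+1}\,\log N$ off it. In particular, the condition $C^{(0)}\notin\mathcal D$ cannot be removed from Theorem 3.2.

Finally, consider an unknown constant mean. A shift invariant P-value which is valid for $H=0$ has no power beyond its level. Indeed, adding one independent Gaussian vector with covariance $\lambda_{\max}(C^{(0)})I-C^{(0)}$ to all observations turns $P$ into a member of $\mathcal N_0$. Testing enough lags removes this difficulty.

**Theorem 3.5.** *The centered version of Procedure 4.2 gives a shift invariant P-value which is valid for $H$. Under the assumptions of Theorem 3.2, the conclusion of that theorem holds for it when $H\ge H_0$, where $H_0$ depends only on $P$.*

## 4 Details of the constructions

The first procedure takes integers $0\le q\le H<\infty$ and matrices $C_h$, $|h|\le q$, with $C_{-h}=C_h^T$. Put $\beta=\max_h\|C_h\|_F$. The output is the autocovariance sequence of a periodic process, which is to be added to the data.

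**Procedure 4.1.**

**1.** Choose an orthonormal basis $A_1,\dots,A_{S^2}$ of $\mathbb R^{S\times S}$ in which every element is symmetric or antisymmetric. Write $C_h=\sum_kM_{k,h}$, where $M_{k,h}=A_k\otimes B_{k,h}$.

**2.** Put $L=2S^2$. Let $b$ be the smallest positive integer with $(2q+1)b^2>L(H+q)$. Define the periods $b_k=(2q+1)(b+k)$ for $0\le k\le L$.

**3.** For $1\le k\le S^2$ and $1\le|j|\le q$, set
$$
\begin{aligned}
G_0(0)&=b_0\beta I, & G_k(0)&=\beta I-M_{k,0},\\
G_{S^2+k}(0)&=4q\beta I, & G_{S^2+k}(j)&=\beta I-M_{k,j}.
\end{aligned}
$$
All other values of $G_0,\dots,G_L$ on $\mathbb Z$ are zero.

**4.** Return
$$
U_h=-\beta I+\sum_{k=0}^L\sum_{a\in\mathbb Z}G_k(h-ab_k).\tag{4.1}
$$

Near lag zero, the terms of (4.1) jointly cancel $C_h$. At the other lags up to $H$, at most one term of the double sum is active. The multiples of $I$ in Step 3 ensure positivity, and the term $-\beta I$ removes them wherever they would destroy separability.

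The second procedure defines the P-value.

**Procedure 4.2.**

**1.** Put $m=\lfloor N/2\rfloor$ and form the windows $Y_t=(X_{t+1}^T,\dots,X_{t+m}^T)^T$ for $0\le t<m$. In the *centered version*, subtract from each block of $Y_t$ the average of its $m$ blocks.

**2.** Compute $\widehat\Sigma=m^{-1}\sum_tY_tY_t^T$, with $d\times d$ blocks $\widehat\Sigma_{ij}$.

**3.** For symmetric $\Gamma$ and $\varepsilon,R>0$, define the event
$$
\mathcal E(\Gamma,\varepsilon,R)=\Big\{\max_i\|\widehat\Sigma_{ii}-\Gamma\|_F\le\varepsilon,\ \ \|\widehat\Sigma\|_F\le R\sqrt m,\ \ \|\widehat\Sigma\|\le\log^2N\Big\}.
$$
List the events with rational parameters as $\mathcal E_1,\mathcal E_2,\dots$, in an order that does not depend on $N$ or $H$.

**4.** With $a_j=\sup_{Q\in\mathcal N_H}Q(\mathcal E_j)$, return
$$
p^*_{N,H}=\min\big(1,\ \inf\{2^ja_j:\ \mathcal E_j\text{ occurs}\}\big).
$$

This procedure serves to establish the rate. It is not tuned for numerical use.

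## 5 Application to the design of CKR and scope of the results

The main simulation study of CKR uses $4\le S\le14$, $J=50$ and $X_n=(\Psi\otimes I)(e_n+e_{n-1})$. Here $\Psi$ is a Gaussian kernel matrix, so it is invertible. Under their alternative, the $e_n$ are iid Gaussian with covariance
$$
\sigma=\psi^{-1/2}e^{-4x^2/\psi}=\pi^{-1/2}\int_{\mathbb R}e^{4\mathrm ix\xi}e^{-\xi^2\psi}\,d\xi,\qquad x=\frac{s-s'}{S-1},\quad\psi=1+3|t-t'|.
$$
For $\xi\ne0$, the kernel $e^{-3\xi^2|t-t'|}$ is strictly positive definite. Since distinct complex exponentials are linearly independent, the integral shows that $\sigma$ is nonsingular on the grid. Hence Assumption 2.2 holds.

Three distinct values of $x^2$ and three distinct values of $\psi$ give a nonsingular matrix $[e^{-4x_i^2/\psi_j}]$, because real exponentials form a Chebyshev system. Thus $\sigma$, and with it $C^{(0)}$, is not a sum of two Kronecker products. Corollary 3.1 applies.

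These results do not contradict the limit theorems of CKR, since our null processes depend on $N$. They show what is lost when those theorems are replaced by a guarantee for the whole class. A known numerical bound on the dependence would define a different problem. We have not determined the exact order for $H=\infty$, or for general alternatives of infinite order when $H$ grows. There, Theorems 3.1–3.3 give only the stated bounds.

**Remark 5.1.** The fixed grid cannot be dispensed with. Let $S=2$ and $X_1(t)=\sum_j2^{-j}x_jv_j(t)$, with known orthonormal $v_j$. Let the $x_j$ be independent centered Gaussian vectors, with covariance $I$ for even $j$ and $\operatorname{diag}(1,2)$ for odd $j$. The averages of $x_jx_j^T$ over even and over odd $j$ converge almost surely to these two matrices.

This event has probability zero under every centered Gaussian law with separable covariance. By Carbery and Wright (2001), a nonzero quadratic polynomial $Z$ in Gaussian variables satisfies $\Pr(|Z|\le\eta\|Z\|_{L^2})\le K_0\sqrt\eta$, with $K_0$ absolute. Convergence to a constant with positive probability therefore implies convergence in $L^2$. Both matrices would then be multiples of the same panel factor, which is false. Complete curves thus allow a valid P-value equal to zero in this example.

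---

# Supporting Information

## A Proofs of the results of Section 3

We first record two consequences of Assumption 2.1:
$$
\Lambda:=\sum_h\|C^{(h)}\|<\infty,\qquad\sum_{h>M}\|C^{(h)}\|_F^2\le\Lambda\nu_M^2.\tag{A.1}
$$
For $h>M$, independence gives $C^{(h)}=\mathrm E\,X_{-h}(X_0-X_{0,M})^T$. Taking $M=h-1$ proves the first claim, and hence $\|T_N(C)\|\le\Lambda$. If $y$ stacks finitely many vectors $\mathrm E[X_{-h}Z]$, where $Z$ is scalar, the Cauchy–Schwarz inequality gives $|y|^2\le\sqrt\Lambda\,|y|\,\|Z\|_{L^2}$. Applying this to the coordinates of $X_0-X_{0,M}$ proves the second claim.

### Proof of Theorem 3.1

**Lemma A.1.** *Let $P$ be a centered stationary Gaussian law with $\Sigma=T_N(C)$ nonsingular. Let $U$ be an autocovariance sequence such that $C^{(h)}+U_h$ is separable for $|h|\le H$. If $p$ satisfies (2.1) for the finite moving averages in $\mathcal N_H$, then*
$$
P(p\le\alpha)\le\alpha\det\big(I+\Sigma^{-1}T_N(U)\big)^{1/2}.
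$$

*Proof.* Let $Q$ have autocovariances $C^{(h)}+U_h$. Multiplying them by $(1-|h|/M)_+$ preserves positive definiteness and separability. The resulting Gaussian process is a finite moving average, by the matrix Fejér–Riesz theorem. As $M\to\infty$, the covariance of its first $N$ observations tends to the nonsingular matrix $\Sigma+T_N(U)$. The laws converge in total variation, so $Q(p\le\alpha)\le\alpha$.

Since $(\Sigma+T_N(U))^{-1}\preceq\Sigma^{-1}$, the ratio of the densities of $P$ and $Q$ is everywhere at most the stated determinant factor. ∎

**Lemma A.2.** *Put $C_h=0$ for $q<|h|\le H$. The output $U$ of Procedure 4.1 is an autocovariance sequence, and $C_h+U_h$ is separable for $|h|\le H$. With $K$ depending only on $S$ and $J$,*
$$
\operatorname{rank}T_N(U)\le K\sqrt{(q+1)(H+1)},\qquad\operatorname{tr}U_0\le K\beta(H+1).
$$

*Proof.* Transposition preserves each of the orthogonal subspaces $A_k\otimes\mathbb R^{J\times J}$. Hence $M_{k,-h}=M_{k,h}^T$, and orthogonality gives $\|M_{k,h}\|\le\beta$. It follows that each $g_k(\omega)=\sum_jG_k(j)e^{\mathrm ij\omega}$ is Hermitian and nonnegative. For $k>S^2$ this uses that the $2q$ noncentral terms have norm at most $2\beta$ each. Discrete Fourier inversion gives
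$$
\sum_aG_k(h-ab_k)=\frac1{b_k}\sum_{l=0}^{b_k-1}g_k(2\pi l/b_k)\,e^{-2\pi\mathrm ilh/b_k}.
$$
The term with $k=l=0$ equals $\beta I$ and cancels the first term of (4.1). Thus the real sequence $U_h$ is a sum of at most $\sum_kb_k$ terms $We^{-\mathrm ih\omega}$ with $W\succeq0$. Each contributes to $T_N(U)$ a nonnegative matrix of rank at most $d$. Since $q\le H$,
$$
b_k\le(2q+1)(L+1)+\sqrt{L(2q+1)(H+q)}\le K\sqrt{(q+1)(H+1)}.
$$
This proves positivity and the rank bound.

If $|h|\le q$, only $a=0$ contributes to (4.1), because $b_k>2q$. Therefore
$$
C_0+U_0=(b_0-1+S^2+4qS^2)\beta I,\qquad C_h+U_h=(S^2-1)\beta I\quad(1\le|h|\le q).
$$
These matrices are separable, and the first identity gives the trace bound.

Now let $q<|h|\le H$, and suppose $|h-ab_k|\le q$ and $|h-a'b_l|\le q$. The numbers $ab_k$ and $a'b_l$ are nonzero multiples of $2q+1$ at distance at most $2q$, so they are equal. If $k\ne l$, then $\gcd(b+k,b+l)\le L$, and so
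$$
|ab_k|\ge(2q+1)b^2/L>H+q,
$$
which is impossible. Thus at most one term of the double sum in (4.1) is nonzero. By Step 3, $U_h$ is a multiple of $I$ or one of the matrices $-M_{k,j}$. Both are separable. ∎

*Finite $H$.* The nonzero trigonometric polynomial $\det f$ has finitely many zeros, each of finite order, and $\lambda_{\min}(f)\ge\Lambda^{1-d}\det f$. Hence there is $a>0$ such that, for all $N\ge2$, we have $f\succeq2N^{-a}I$ outside a subset of $[-\pi,\pi]$ of measure at most $\pi/N$.

For a unit vector $x=(x_1,\dots,x_N)$, the function $x(\omega)=\sum_jx_je^{-\mathrm ij\omega}$ satisfies $|x(\omega)|^2\le N$. The exceptional set thus carries at most half of $(2\pi)^{-1}\int|x(\omega)|^2d\omega=1$. It follows that
$$
x^T\Sigma x=\frac1{2\pi}\int x(\omega)^*f(\omega)x(\omega)\,d\omega\ge N^{-a}.\tag{A.2}
$$
Apply Lemma A.2 with $q$ the smaller of $H$ and the order of the moving average. Then
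$$
\log\det(I+\Sigma^{-1}T_N(U))\le\operatorname{rank}T_N(U)\,\log(1+N^{a+1}\operatorname{tr}U_0)\le K\sqrt{H+1}\,\log N,
$$
and Lemma A.1 gives the claim.

*Infinite $H$.* We multiply the periodic sequence by a taper. Put $k=\lceil(a+2)\log N\rceil$ and $l=\lceil N/k\rceil$. Define a scalar autocovariance sequence $w$, with $w_0=1$, by
$$
W(\omega)=\sum_hw_he^{\mathrm ih\omega}=W(0)\,\Big|\frac1l\sum_{j=0}^{l-1}e^{\mathrm ij\omega}\Big|^{2k}.
$$
Then $w_h=0$ for $|h|\ge N$, and so $W(0)\le2N$. For $e\pi/l\le|\omega|\le\pi$, we have $W(\omega)\le2Ne^{-2k}$. In particular, $w_h\to1$ for each fixed $h$.

Write $T_N(w)=(2\pi)^{-1}\int v(\omega)v(\omega)^*W(\omega)\,d\omega$, where $v(\omega)=(e^{\mathrm ij\omega})_{j\le N}$. If $|\omega|\le e\pi/l$, then $|j\omega|\le9k$. By Taylor's formula, the distance from $v(\omega)$ to the polynomial sequences of degree less than $70k$ is then at most
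$$
\sqrt N\,(9k)^{70k}/(70k)!\le\sqrt N\,e^{-70k}.
$$
The eigenvalues of $T_N(w)$ after the first $70k$ therefore sum to at most $Ne^{-140k}+2N^2e^{-2k}\le3N^{-2a-2}$. So $T_N(w)$ is the sum of a nonnegative matrix of rank at most $70k$ and a nonnegative matrix of trace at most $3N^{-2a-2}$.

Let $q$ be the order of the moving average. For large $N$, apply Lemma A.2 with $H=N-1$ to the bounded matrices $C^{(h)}/w_h$, $|h|\le q$. Then $C^{(h)}+w_hU_h$ is separable for every $h\in\mathbb Z$. By the Schur product theorem, $wU$ is an autocovariance sequence and $T_N(wU)=V'+V''$, where
$$
V',V''\succeq0,\qquad\operatorname{rank}V'\le K\sqrt N\log N,\qquad\operatorname{tr}V'\le KN^2,\qquad\operatorname{tr}V''\le KN^{-a}.
$$
Concavity of $\log\det$ and (A.2) give
$$
\log\det(I+\Sigma^{-1}T_N(wU))\le\log\det(I+\Sigma^{-1}V')+N^a\operatorname{tr}V''\le K\sqrt N\log^2N.
$$
Lemma A.1 completes the proof. ∎

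### Proof of Theorem 3.2

If $\alpha<\alpha'\le1$, the event $\{p^*_{N,H}\le\alpha\}$ lies in the union of those $\mathcal E_j$ with $a_j<2^{-j}\alpha'$. Its probability under any $Q\in\mathcal N_H$ is at most $\alpha'$, which proves validity.

The rate requires three lemmas. The first shows that one of the events occurs under the alternative.

**Lemma A.3.** *Under Assumption 2.1, there is a rational $R$ such that $P(\mathcal E(\Gamma,\varepsilon,R))\to1$ whenever $\|\Gamma-C^{(0)}\|_F<\varepsilon$.*

*Proof.* The ergodic theorem gives
$$
\max_{j\le N}\Big\|\sum_{n\le j}(X_nX_n^T-C^{(0)})\Big\|_F=o(N)\quad\text{almost surely}.
$$
Hence $\widehat\Sigma_{ii}\to C^{(0)}$ uniformly in $i$.

The Gaussian fourth moment formula gives
$$
\mathrm E(Y_t^TY_u)^2\le m^2(\operatorname{tr}C^{(u-t)})^2+2md\Lambda^2.
$$
Averaging over $t$ and $u$ yields $\mathrm E\|\widehat\Sigma\|_F^2\le Km$. The quantity $\|\widehat\Sigma\|_F^{1/2}$ is the Schatten 4-norm of $m^{-1/2}[Y_0,\dots,Y_{m-1}]$. Each observation appears in at most $m$ windows, so this is a 1-Lipschitz function of the sample. Its mean is at most $(Km)^{1/4}$, and its variance is at most $\Lambda$ by the Gaussian Poincaré inequality. Chebyshev's inequality gives the second condition in $\mathcal E$ for a fixed large $R$.

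Finally, enlarge the sum defining $\widehat\Sigma$ to all $N$ cyclic windows. Parseval's identity gives
$$
\|\widehat\Sigma\|\le\frac1m\max_{k\le N}\Big|\sum_{n=1}^NX_ne^{2\pi\mathrm ikn/N}\Big|^2.
$$
The real and imaginary parts of the coordinates of these sums are Gaussian with variance at most $\Lambda N$. The right side is therefore $O_P(\log N)$. ∎

The second lemma describes the Gaussian laws under which this event is not too unlikely.

**Lemma A.4.** *Suppose each $Y_t$ is $N(0,\Sigma)$ under $Q$. For $\tau>0$, let $\Pi$ be the spectral projection of $\Sigma$ on $(\tau,\infty)$. Put*
$$
r=\operatorname{rank}\Pi,\qquad V=\Sigma\Pi,\qquad F=\Sigma-V,\qquad\ell=\log^2N,\qquad\mathcal E=\mathcal E(\Gamma,\varepsilon,R).
$$
*(a) We have $Q(\mathcal E)\le(e\ell/\tau)^{r/2}$.*

*(b) If $2r\ell\le\varepsilon m$ and $\sum_i\|F_{ii}-\Gamma\|_F\ge3\varepsilon m$, then $Q(\mathcal E)\le e^{-c_1m/\tau}$, where $c_1>0$ depends only on $d,\Gamma,\varepsilon$.*

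*(c) If $\|F\|_F\ge2R\sqrt m$, then $Q(\mathcal E)\le e^{-R^2m/(8\tau^2)}$.*

*Proof.* We handle the dependence between windows by Jensen's inequality, as in Hoeffding (1963). For symmetric $A$,
$$
\mathrm E_Q\exp(-\operatorname{tr}A\widehat\Sigma)\le\mathrm E_Q\exp(-Y_0^TAY_0).\tag{A.3}
$$
Put $B=\Sigma^{1/2}A\Sigma^{1/2}$. Since $y-\frac12\log(1+2y)\le2y^2$ for $|y|\le1/4$, (A.3) and Chernoff's bound give, for $x>0$,
$$
Q(\operatorname{tr}A\widehat\Sigma\le\operatorname{tr}B-x)\le\exp\Big\{-\frac18\min\Big(\frac{x^2}{\|B\|_F^2},\frac x{\|B\|}\Big)\Big\}.\tag{A.4}
$$

(a) Take $A=\Pi/(2\ell)$. On $\mathcal E$ we have $\operatorname{tr}A\widehat\Sigma\le r/2$, while the right side of (A.3) is at most $(1+\tau/\ell)^{-r/2}$. Apply Markov's inequality.

(b) Put $D=\sum_i\|F_{ii}-\Gamma\|_F$. Let $\Theta$ be block diagonal with blocks $(F_{ii}-\Gamma)/\|F_{ii}-\Gamma\|_F$, where $0/0=0$. Take $A=(I-\Pi)\Theta(I-\Pi)$, so that $B=F^{1/2}\Theta F^{1/2}$. The matrix $\Theta-A$ has nuclear norm at most $2r$. On $\mathcal E$, therefore,
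$$
\operatorname{tr}A\widehat\Sigma\le\operatorname{tr}\Theta\widehat\Sigma+2r\ell\le\operatorname{tr}B-D+2\varepsilon m\le\operatorname{tr}B-D/3.
$$
Also $\|B\|\le\tau$, and
$$
\|B\|_F^2\le\tau\operatorname{tr}F\le\tau\sqrt d\,(D+m\|\Gamma\|_F)\le\tau\sqrt d\,\Big(1+\frac{\|\Gamma\|_F}{3\varepsilon}\Big)D.
$$
Apply (A.4) with $x=D/3$.

(c) Take $A=F$, so that $B=F^2$. On $\mathcal E$, we have $\operatorname{tr}F\widehat\Sigma\le R\sqrt m\,\|F\|_F\le\|F\|_F^2/2$. Apply (A.4) with $x=\|F\|_F^2/2$, using $\|B\|\le\tau^2$ and $\|B\|_F^2\le\tau^2\|F\|_F^2$. ∎

The third lemma is the rank inequality. It involves no bound on $\|V\|$, which matters because null processes may have arbitrarily large variance. Let $\delta(M)$ be the Frobenius distance from $M$ to $\mathcal D$.

**Lemma A.5.** *Let $\Sigma=V+F$ be a nonnegative matrix all of whose $d\times d$ blocks are separable. If $V\succeq0$ has rank at most $r$, then*
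$$
\sum_i\delta(F_{ii})\le S^2d\,r\,\|F\|_F.
$$

*Proof.* Let $\mathcal R$ be the linear Frobenius isometry with $\mathcal R(A\otimes B)=\operatorname{vec}(A)\operatorname{vec}(B)^T$. Let $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ be the singular values of $\mathcal R(M)$, and let $\rho(M)$ be the Frobenius distance from $M$ to the separable matrices. Since $\mathcal R(M)$ has $S^2$ rows,
$$
\sigma_1(M)\le\|M\|_F\le S\sigma_1(M),\qquad\sigma_2(M)\le\rho(M)\le S\sigma_2(M).\tag{A.5}
$$

We claim that a matrix $M\succeq0$ has a closest separable matrix with symmetric factors. It is orthogonal to $A\otimes B$ when one factor is symmetric and the other antisymmetric. A leading singular pair $(A,B)$ can thus be chosen with both members symmetric or both antisymmetric. In the second case $A\otimes B\preceq|A|\otimes|B|$, where $|A|=(A^TA)^{1/2}$. Then $(|A|,|B|)$ is also a leading pair, which proves the claim.

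Applying the claim to $\Sigma_{ii}$ and $V_{ii}$ gives
$$
\delta(F_{ii})\le\rho(V_{ii}).\tag{A.6}
$$
Indices with $V_{ii}=0$ therefore contribute nothing, and we discard them.

Put $v_i=\|V_{ii}\|_F$. Let $L_i$ and $R_i$ have as columns the two leading left and right singular vectors of $\mathcal R(V_{ii})$. Define the scalar matrix
$$
Z_{ij}=\frac{\det\big(L_i^T\mathcal R(V_{ij})R_i\big)}{\sqrt{v_iv_j}}.
$$
Write $V_{ij}=W_iW_j^T$ with $W_j\in\mathbb R^{d\times r}$. For fixed $i$, the numerator is a homogeneous quadratic polynomial in the $dr$ entries of $W_j$. Hence $\operatorname{rank}Z\le(dr)^2$.

By (A.5) and (A.6),
$$
Z_{ii}=\sigma_1(V_{ii})\sigma_2(V_{ii})/v_i\ge\delta(F_{ii})/S^2.
$$
Next, $\|V_{ij}\|_F^2=\operatorname{tr}(W_i^TW_iW_j^TW_j)\le v_iv_j$. Since $V_{ij}+F_{ij}$ is separable,
$$
|Z_{ij}|\le\frac{\sigma_1(V_{ij})\sigma_2(V_{ij})}{\sqrt{v_iv_j}}\le\rho(V_{ij})\le\|F_{ij}\|_F.
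$$
The lemma follows from $\operatorname{tr}Z\le\sqrt{\operatorname{rank}Z}\,\|Z\|_F$. ∎

We can now prove the rate. Put $\delta_0=\delta(C^{(0)})>0$. Choose rational $0<\varepsilon\le\delta_0/8$ and $\Gamma$ with $\|\Gamma-C^{(0)}\|_F<\varepsilon$, and take $R$ from Lemma A.3. The event $\mathcal E=\mathcal E(\Gamma,\varepsilon,R)$ has a fixed index in the list, and $P(\mathcal E)\to1$.

Put $H_*=\min(H+1,m)$, which is at least $\frac13\min(H+1,N)$. It suffices to prove that, for large $N$,
$$
Q(\mathcal E)\le\exp(-c\sqrt{H_*}\log N)\qquad\text{for all }H\text{ and all }Q\in\mathcal N_H.\tag{A.7}
$$
Apply Lemma A.4 with $\tau=m^{1/5}$. For large $N$, part (a) gives
$$
Q(\mathcal E)\le N^{-r/12}.\tag{A.8}
$$
This proves (A.7) if $r>\sqrt m$. Assume $r\le\sqrt m$, so that $2r\ell\le\varepsilon m$ for large $N$. If part (b) or (c) applies, then $Q(\mathcal E)\le\exp(-cm^{3/5})$, which also implies (A.7). In the remaining case,
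$$
\sum_i\delta(F_{ii})\ge m(\delta_0-4\varepsilon)\ge m\delta_0/2,\qquad\|F\|_F\le2R\sqrt m.\tag{A.9}
$$

Split $\{1,\dots,m\}$ into at most $2m/H_*$ intervals of length at most $H_*$. Within each interval, all blocks of $\Sigma$ are separable. Apply Lemma A.5 to each of these principal submatrices and add the results. The Cauchy–Schwarz inequality gives
$$
m\delta_0/2\le S^2d\,r\,\sqrt{2m/H_*}\cdot2R\sqrt m.
$$
Thus $r\ge\delta_0\sqrt{H_*}/(6S^2dR)$, and (A.8) proves (A.7). ∎

### Proof of Theorem 3.3

Choose $q_0$ with $\sum_{|h|>q_0}\|C^{(h)}\|\le c_0/2$, and let $\min(q_0,H)\le q\le H$. Set the autocovariances at lags $q<|h|\le H$ to zero. The new spectral density lies between $c_0I/2$ and $\Lambda I$, so it defines a Gaussian law $P'$. Lemmas A.1 and A.2 give
$$
P'(p\le\alpha)\le\alpha e^D,\qquad D=K\sqrt{(q+1)(H+1)}\,\log N.
$$
Integrating this bound yields $\mathrm E_{P'}p^{-1/2}\le2e^D$.

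Let $\Sigma$ and $\Sigma'$ be the covariance matrices of the sample under $P$ and $P'$. The eigenvalues $\mu_j$ of $\Sigma'^{-1}\Sigma$ are at least $c_0/\Lambda$. The Kullback–Leibler divergence therefore satisfies
$$
\mathrm{KL}(P\|P')=\tfrac12\sum_j(\mu_j-1-\log\mu_j)\le K\|\Sigma-\Sigma'\|_F^2.
$$
Apply the inequality $\mathrm E_PZ\le\mathrm{KL}(P\|P')+\log\mathrm E_{P'}e^Z$ to $Z=\frac12\log(1/p)$. We obtain
$$
\mathrm E_P\log(1/p)\le K\Big\{\sqrt{(q+1)(H+1)}\,\log N+N\sum_{q<h\le H}\|C^{(h)}\|_F^2\Big\}.
$$

The choice $q=H$ gives the bound $K(H+1)\log N$. Under geometric decay, take $q=\min(H,q_0+\lceil K'\log N\rceil)$ with $K'$ large.

For the remaining bound, put $M_0=q_0+\lceil N^{1/5}(\log N)^{-2/5}\rceil$. Since the $\nu_M$ are summable, some $M\in[M_0,2M_0]$ has $\nu_M\le K/M_0$. Take $q=\min(H,M)$ and use (A.1). Both terms in braces are then $O(N^{3/5}(\log N)^{4/5})$. ∎

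### Proof of Theorem 3.4

(i) Let $V$ attain $\kappa(C^{(0)})$, and put $U_h=V$ for all $h$. The matrix $T_N(U)$ has rank $\kappa$ and norm $N\|V\|$. Lemma A.1 gives
$$
P(p\le\alpha)\le\alpha(1+N\|V\|/c_0)^{\kappa/2}.
$$

Now put $k=\underline\kappa(C^{(0)})$. Choose a rational $\varepsilon>0$ such that $\kappa\ge k$ within Frobenius distance $4\varepsilon$ of $C^{(0)}$. Choose rational $\Gamma$ and $R$ as in Lemma A.3. For $Q\in\mathcal N_0$, apply Lemma A.4 with $\tau=m/\ell$ and $N$ large.

If $r\ge k$, part (a) gives $Q(\mathcal E)\le(e\ell^2/m)^{k/2}$. If $r<k$, then $\kappa(F_{ii})<k$ for every $i$, because $F_{ii}+V_{ii}$ is separable. Hence $\|F_{ii}-\Gamma\|_F\ge3\varepsilon$, and part (b) gives $Q(\mathcal E)\le\exp(-c_1\log^2N)$. Since $\mathcal N_H\subset\mathcal N_0$, the bound on $p^*_{N,H}$ follows.

Each set $\{\kappa\le j\}$ is semialgebraic by the Tarski–Seidenberg theorem, so its boundary has measure zero. Off these finitely many boundaries, $\kappa$ is locally constant and equals $\underline\kappa$.

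(ii) We use a positive decomposition of tensors of rank two, in the spirit of Cariello (2014). Write $C^{(0)}=A\otimes B+A'\otimes B'$ with symmetric factors. Since $C^{(0)}$ is not separable, the span of $A$ and $A'$ has dimension two. It contains a positive definite matrix $A_0$, namely a partial trace of $C^{(0)}$.

Take $A_*$ in this span, not proportional to $A_0$, and let $\lambda_-<\lambda_+$ be the extreme eigenvalues of $A_0^{-1}A_*$. Then
$$
A_1=A_*-\lambda_-A_0,\qquad A_2=\lambda_+A_0-A_*
$$
are singular, nonnegative and form a basis of the span. Construct $B_1,B_2$ in the same way, and write $C^{(0)}=\sum_{i,j}c_{ij}A_i\otimes B_j$. For nonzero $x\in\ker A_{3-i}$ and $y\in\ker B_{3-j}$,
$$
0<(x\otimes y)^TC^{(0)}(x\otimes y)=c_{ij}(x^TA_ix)(y^TB_jy).
$$
Thus all $c_{ij}$ are positive. We can make $\det[c_{ij}]$ vanish by increasing $c_{12}$ if the determinant is positive, or $c_{11}$ if it is negative.

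This yields a separable $V\succeq0$ for which $C^{(0)}+V$ is separable. With $U_h=V$, the matrices $C^{(h)}+U_h$ are separable at every lag. Lemma A.1 gives the claim, since $T_N(U)$ has rank at most $d$. ∎

### Proof of Theorem 3.5

Centering replaces $Y_t$ by $(I-\Pi_0)Y_t$, where $\Pi_0=m^{-1}\mathbf 1\mathbf 1^T\otimes I_d$. The events are then shift invariant, and validity follows as before. Centering does not increase either norm of $\widehat\Sigma$, and it changes each diagonal block by at most $2\|\widehat\Sigma\|/\sqrt m$ in operator norm. Lemma A.3 therefore still holds.

Follow the proof of (A.7), applying Lemma A.4 to
$$
\Sigma'=(I-\Pi_0)\Sigma(I-\Pi_0)=V'+F',\qquad r'=\operatorname{rank}V'.
$$
The only case left is that in which $r'\le\sqrt m$ and $F'$ satisfies (A.9). Decompose the uncentered matrix $\Sigma=V+F$ at the same level $\tau=m^{1/5}$. Eigenvalue interlacing gives $r\le r'+d$. The matrix
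$$
F-F'=(\Sigma-\Sigma')-V+V'
$$
has rank at most $3d+2r'$. Its norm is at most $\tau$, since $0\preceq F,F'\preceq\tau I$. Hence $\|F-F'\|_F=O(m^{9/20})$ and $\sum_i\|F_{ii}-F'_{ii}\|_F=o(m)$, uniformly in $Q$.

So $F$ satisfies (A.9) up to factors $1+o(1)$, and Lemma A.5 gives $r\ge c\sqrt{H_*}$ as before. Once $H$ and $N$ exceed constants depending on $P$, we get $r'\ge r-d\ge c\sqrt{H_*}/2$. The bound (A.8), with $r'$ in place of $r$, completes the proof. ∎
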